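# Computing Graph Flows from Nonlinear Junction Rules: A Local Entropy Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned routing policy becomes a flow only after a fixed point equation has been solved. The thesis [1] proves that repeated evaluation of the routing map converges to a valid flow when each vertex splits its traffic in constant proportions. That iteration can need exponentially many steps. This paper lets each vertex use an arbitrary monotone, flow-conserving rule, available only as a black box, and asks how many evaluations are needed.

On a graph with $n$ vertices and bounded degree, $O(nL)$ evaluations suffice, where $L$ is the number of bits of precision. The best earlier bound known to me for these maps is $O(n^2L)$. On a general graph the new bound is $O(L\sum_v\deg(v)^2)$. The solver tests a separately chosen input at every vertex and measures progress by a sum of local entropies.

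This solver is not claimed to be efficient between evaluations. A second solver runs in polynomial time on graphs of bounded in-degree and uses only a polylogarithmic factor more evaluations. Both are deterministic and return exactly valid flows.

## Contents

1. Introduction
2. Related Work
3. Notation and Problem Statement
4. Computing Flows Using Local Entropies
5. Polynomial-Time Solver Design
6. Future Work
7. Conclusion
8. Proofs

## 1 Introduction

This paper concerns the step that turns local routing decisions into a valid flow.

In [1], a neural network assigns a proportion to each edge. A map $f$ sends the net inflow of each vertex along its outgoing edges in these proportions. Theorems 1 and 2 of [1] state that the iterates of $f$ from zero converge to a fixed point, and that this point is a valid flow.

That result has two limitations. First, constant proportions cannot express a road that overflows into a detour, or a junction whose turning ratios depend on where traffic enters. Second, convergence can be exponentially slow, even on a path.

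Here the proportions are replaced by *junction rules*. A junction rule must conserve flow, and extra inflow must never reduce an outflow. The resulting map is nonexpansive in $\ell_1$, so general fixed point algorithms apply. Those algorithms treat an evaluation of $f$ as a single experiment. In fact it consists of $n$ experiments whose inputs can be chosen independently. Using this freedom saves a factor of $n$ on graphs of bounded degree, such as road graphs.

| Method | Rules | Evaluations at bounded degree | Polynomial time |
|---|---|---|---|
| Iteration [1] | constant proportions | $2^{\Omega(n)}$ in the worst case, with $L=O(n)$ | no |
| Centerpoints [8] | all junction rules | $O(n^2L)$ | not claimed |
| General solvers [9, 10] | all junction rules | polynomial in $n$ and $L$ | yes |
| **Theorem 2** | all junction rules | $O(nL)$ | not claimed |
| **Theorem 3** | all junction rules | $O(nL\operatorname{polylog}n)$ | yes |

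Section 2 reviews earlier work and Section 3 defines the problem. Sections 4 and 5 describe the two solvers. Sections 6 and 7 give open questions and a summary, and all proofs appear in Section 8.

## 2 Related Work

### 2.1 Constant Proportions

The iteration of [1] is known in probability as the filling scheme [2] and as the divisible sandpile [3]. Its limit can be obtained from linear systems, and linear algebra remains the right tool for constant proportions. The contribution of this paper lies in the nonlinear case.

### 2.2 Nonlinear Routing

Crandall and Tartar [4] showed that monotone, mass-preserving maps are nonexpansive in $\ell_1$. Como, Lovisari and Savla [5] use this principle to study equilibria of flow networks. Theorem 1 below is a routine application of such ideas.

Fan and Kim [6] solve the ARRIVAL problem, and periodic routing in general, in polynomial time. They solve a surrogate system and show that its solution shares an unresolved interval with the true solution at some vertex. Lemma 5 extends their observation. Their rules have one scalar input, so a known value separates all smaller inputs from all larger ones. A rule with several inputs has no such separating points.

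### 2.3 Fixed Points of Contractions

Chen, Li and Yannakakis [7] gave a polynomial query bound for $\ell_\infty$ contractions. Haslebacher, Lill, Schnider and Weber [8] find an $\epsilon$-approximate fixed point of a $(1-\gamma)$-contraction in any $\ell_p$ norm, in dimension $m$, with $O(m^2\log(1/\epsilon\gamma))$ queries. They ask whether the quadratic dependence can be reduced. Two recent papers [9, 10] achieve polynomial time in $\ell_1$. I know of no subquadratic query bound for general $\ell_1$ contractions with logarithmic dependence on the precision.

Algorithm 1 follows [7, 8] in eliminating candidate solutions and in using a topological fixed point theorem to find good queries. Its new elements are the separate query problem at each vertex and the potential that adds up the resulting gains.

### 2.4 Entropy and Reweighting

The entropy estimate in Section 8.3 is a form of Csiszár's Pythagorean inequality [11]. Algorithm 2 uses Clarkson's reweighting [12], a recursive median construction familiar from Manhattan networks [13], and the logarithmic method of Bentley and Saxe [14].

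## 3 Notation and Problem Statement

### 3.1 Mathematical Notation

The symbol $\|\cdot\|$ always denotes the $\ell_1$ norm. Vector inequalities are coordinatewise, and $x_S$ is the restriction of $x$ to the coordinates in $S$. The function $H$ is Shannon entropy with natural logarithms.

### 3.2 Graph Notation

The directed graph $G=(V,E)$ has $n\ge2$ vertices and $m$ edges. The edges entering $v$ form the set $I_v$, those leaving it form $O_v$, and $\deg(v)=|I_v|+|O_v|$. Each of the families $(I_v)$ and $(O_v)$ partitions $E$.

Demands $d_v$ are negative at sources and positive at sinks, and $D=\sum_v\max(d_v,0)$. The two standing assumptions of [1] are kept.

**Assumption 1.** $G$ is strongly connected.

**Assumption 2.** $\sum_vd_v=0$.

A vector $X\in\mathbb R_{\ge0}^E$ is a *valid flow* if $\|X_{I_v}\|-\|X_{O_v}\|=d_v$ for every $v$.

### 3.3 The Routing Problem

**Definition 1.** A *junction rule* at $v$ is a map $R_v:\mathbb R_{\ge0}^{I_v}\to\mathbb R_{\ge0}^{O_v}$ such that

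1. $\|R_v(z)\|=\max(\|z\|-d_v,0)$, and
2. $z\le z'$ implies $R_v(z)\le R_v(z')$.

The *routing map* $f$ is given by $f(X)_{O_v}=R_v(X_{I_v})$.

The map of [1] is the case $R_v(z)_e=P_e\max(\|z\|-d_v,0)$. Other examples include priority rules with overflow and, when $d_v=0$, compositions of column-stochastic matrices with sorting layers.

The following condition generalizes the positivity of proportions in [1].

**Definition 2.** Let $0<p\le1$ and $b\ge0$. The rules are *$(p,b)$-positive* if some strongly connected spanning subgraph has the following property: each of its edges $e\in O_v$ satisfies $R_v(z)_e\ge p\|R_v(z)\|-b$ for all $z$.

A solver receives $G$, $d$, an oracle for $f$, a number $U$ such that $f$ has a fixed point in $[0,U]^E$, and a tolerance $0<\epsilon\le U$. It must return

$$\text{a valid flow }X\text{ with }\|X-f(X)\|\le\epsilon. \tag{1}$$

The precision is $L=\log_2(mU/\epsilon)$.

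## 4 Computing Flows Using Local Entropies

### 4.1 Motivating the Solver

Plain iteration is inadequate even in the setting of [1].

**Proposition 1.** On the bidirected path with $n\ge3$ vertices, there are constant proportions, all at least $1/3$, and demands with $D=1$, for which $\|f^{t+1}(0)-f^t(0)\|\le1/2$ requires $t\ge2^{n-3}$.

*Proof.* See Section 8.2. ∎

The alternative is to keep a set of candidate solutions. An observed input and output at $v$ rules out every candidate that would make the rule at $v$ expand distances. The fraction ruled out at one vertex may be tiny, but these fractions can be made to have a large sum. The eliminated sets may overlap, so counting candidates does not capture this sum. Giving each vertex its own entropy term does.

### 4.2 Reducing to a Contraction

Set

$$\gamma=\frac{\epsilon}{4nmU},\qquad g(x)=\min\Big(1,\frac{1-\gamma}{U}f(Ux)\Big)\quad\text{for }x\in[0,1]^E,$$

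where the minimum is coordinatewise. Write $g(x)_{O_v}=g_v(x_{I_v})$. One evaluation of $g$ costs one evaluation of $f$. Lemma 2 shows that each $g_v$ is $(1-\gamma)$-Lipschitz, and that a solution of (1) is easily obtained from any $x$ with

$$\|x-g(x)\|\le\gamma^2. \tag{2}$$

Let $h=1/\lceil3nm/\gamma^3\rceil$, $\Gamma=\{0,h,\dots,1\}$, $M=|\Gamma|$ and $\eta=mh$. Then

$$\eta\le\frac{\gamma^3}{3n},\qquad\ln M=O(L). \tag{3}$$

### 4.3 Defining the Solver

A candidate $y\in\Gamma^E$ *agrees at $v$* with a pair $(z,o)\in[0,1]^{I_v}\times[0,1]^{O_v}$ if

$$\|o-y_{O_v}\|\le(1-\gamma)\|z-y_{I_v}\|+\eta. \tag{4}$$

Otherwise it *conflicts* with the pair at $v$.

For a distribution $\mu$ on $\Gamma^E$, let $\mu_v$ be its marginal on the coordinates $I_v\cup O_v$. Let $c_v(z,o)$ be the $\mu$-probability of a conflict with $(z,o)$ at $v$. Define

$$\alpha_v=\max_z\min_o c_v(z,o),\qquad \Psi(\mu)=\sum_v(|O_v|+2)\,H(\mu_v).$$

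The extrema are attained because $c_v$ takes finitely many values.

**Algorithm 1: Entropy-Solver.** Start with $K=\Gamma^E$ and repeat the following round.

1. Choose a distribution $\mu$ on $K$ that maximizes $\Psi$.
2. Choose $z\in[0,1]^E$ so that, for every $v$, the block $z_{I_v}$ attains the maximum defining $\alpha_v$.
3. Choose $x\in[0,1]^E$ with $c_v(x_{I_v},x_{O_v})\le(|O_v|+1)\alpha_v$ for every $v$. Lemma 3 shows that such a point exists.
4. Evaluate $g(z)$ and $g(x)$. If (2) holds, return $x$.
5. Remove from $K$ each candidate that conflicts at some $v$ with $(z_{I_v},g(z)_{O_v})$ or with $(x_{I_v},g(x)_{O_v})$.

### 4.4 Theoretical Properties of the Solver

The first theorem carries the qualitative results of [1] over to junction rules and supplies a value of $U$.

**Theorem 1.** Let $f$ be any routing map.

(a) Every fixed point of $f$ is a valid flow. From any $X\ge0$ with $\|X-f(X)\|\le\delta$, a valid flow $\hat X$ with $\|\hat X-f(\hat X)\|\le2n\delta$ can be computed in polynomial time without evaluating $f$.

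(b) If $f$ has a fixed point, then $f^t(0)$ converges to the least one.

(c) If the rules are $(p,b)$-positive, then $f$ has a fixed point with all entries at most $n(2D+b)p^{-n}$.

*Proof.* See Sections 8.1 and 8.2. ∎

The main result bounds the number of evaluations.

**Theorem 2.** For arbitrary junction rules, Algorithm 1 yields a solution of (1) after

$$O\Big(L\sum_v\deg(v)^2\Big)$$

evaluations of $f$. On graphs of bounded degree this is $O(nL)$.

*Proof.* See Section 8.3. ∎

Since $\sum_v\deg(v)=2m$, this bound never exceeds the $O(m^2L)$ obtained by applying [8] to $g$. It is asymptotically smaller whenever the maximum degree is $o(m)$.

## 5 Polynomial-Time Solver Design

### 5.1 Motivation and Overview

Algorithm 1 optimizes over exponentially many candidates and relies on an existence theorem in step 3. The second solver instead fits a contraction to the observed values and solves the fitted system, which requires no evaluations of $f$. It uses the following result.

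**Theorem A [9].** There is a deterministic algorithm that, given oracle access to an $\ell_1$-nonexpansive map $F:[0,1]^m\to[0,1]^m$, finds $x$ with $\|x-F(x)\|\le\eta$ in time polynomial in $m$ and $\log(1/\eta)$.

The remaining task is to decide which values to observe. Given $Q\subseteq\Gamma^k$, call $y\in\Gamma^k$ *visible* from $z\in[0,1]^k$ if the closed axis-parallel box spanned by $y$ and $z$ contains no point of $Q$. The solver keeps weights on the possible inputs of each vertex. It places observations so that little weight is visible from any point.

### 5.2 Implementation

Assume that all in-degrees are at most a constant $\Delta$. Let $N$ be the least power of two with $N\ge2n$, and let $s$ be the least positive integer with

$$2^s\ge N(s+1)^{\Delta+1}. \tag{5}$$

Then $\log_2N\le s=O(\log n)$ and $2^s\le2Ns^{\Delta+1}$.

Vertex $v$ stores a set $Q_v\subseteq\Gamma^{I_v}$ on which $g_v$ is known, initially empty. It also stores a weight function $w_v$ on $\Gamma^{I_v}$, initially $1$ everywhere.

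To *screen* a weight function $\nu$ at $v$, construct the set $B(\nu)$ of Lemma 4 with threshold $\theta_v$, evaluate $g_v$ on it, and add it to $Q_v$. All vertices screen simultaneously, since one evaluation of $g$ handles one point for each vertex.

**Algorithm 2: Screening-Solver.** Repeat the following epoch.

1. For each $v$, let $W_v$ be the total of $w_v$, put $\theta_v=2^{-s}W_v$, and screen $w_v$.
2. For $t=1,\dots,N$:
   - (a) Fit $(1-\gamma)$-Lipschitz maps $\hat g_v:[0,1]^{I_v}\to[0,1]^{O_v}$ equal to $g_v$ on $Q_v$, and assemble them into $\hat g$.
   - (b) Use Theorem A to find $x$ with $\|x-\hat g(x)\|\le\eta$. Evaluate $g(x)$, and return $x$ if (2) holds.
   - (c) For each $v$, double $w_v$ on the points visible from $x_{I_v}$ with respect to $Q_v$. Call the added weight the $t$-th *increment*.
   - (d) Let $2^j$ be the largest power of two dividing $t$. For each $v$, screen the sum of the last $2^j$ increments.

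### 5.3 Properties

**Theorem 3.** Fix $\Delta$ and suppose that all in-degrees are at most $\Delta$. Suppose also that the input is rational and that $f$ answers rational queries with rationals of polynomial bit length. Then Algorithm 2 yields a solution of (1) in deterministic polynomial time, using $O(nL\log^{2\Delta+2}n)$ evaluations of $f$.

*Proof.* See Section 8.4. ∎

## 6 Future Work

### 6.1 Lower Bounds

No matching lower bound is proved here. It remains open whether the factor $n$ in Theorem 2 is necessary on graphs of bounded degree.

### 6.2 Large Junctions

If one vertex meets a constant fraction of all edges, Theorem 2 gives no improvement over [8]. The question of [8] about unstructured maps is therefore not settled by this paper. In Theorem 3, the exponent of the running time also grows with $\Delta$.

## 7 Conclusion

The convergence guarantee of [1] extends from constant proportions to monotone, flow-conserving junction rules. On graphs of bounded degree, a valid flow that follows such rules to any tolerance can be found with a number of evaluations linear in the size of the graph and in the precision. Polynomial running time costs only a further polylogarithmic factor.

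## 8 Proofs

### 8.1 Correctness and Continuity

The first lemma is the argument of [4].

**Lemma 1.** Every junction rule is nonexpansive, and so is $f$.

*Proof.* Let $\bar z=\max(z,z')$. By monotonicity and conservation,

$$\|R_v(\bar z)-R_v(z)\|=\|R_v(\bar z)\|-\|R_v(z)\|\le\|\bar z-z\|,$$

and likewise for $z'$. Since $\|\bar z-z\|+\|\bar z-z'\|=\|z-z'\|$, the triangle inequality proves the first claim. Summing over $v$ proves the second. ∎

*Proof of Theorem 1(a).* Let $r_v=\|X_{I_v}\|-\|X_{O_v}\|-d_v$. These numbers sum to zero, and

$$r_v\le\|f(X)_{O_v}\|-\|X_{O_v}\|\le\|(f(X)-X)_{O_v}\|.$$

Hence

$$\sum_v\max(r_v,0)\le\delta. \tag{6}$$

If $\delta=0$, every $r_v$ vanishes and $X$ is valid.

In general, match the positive imbalances greedily to the negative ones and send each matched amount along a simple directed path. The result $\hat X$ is valid, and $\|\hat X-X\|\le(n-1)\delta$. Lemma 1 gives $\|\hat X-f(\hat X)\|\le\delta+2(n-1)\delta\le2n\delta$. ∎

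**Lemma 2.** Each $g_v$ is $(1-\gamma)$-Lipschitz, and $g$ has a unique fixed point $x^*$. If $x$ satisfies (2), then applying Theorem 1(a) to $Ux$ gives a solution of (1).

*Proof.* Truncation at $1$ is nonexpansive, so the first claims follow from Lemma 1 and Banach's theorem.

Let $X^\circ\in[0,U]^E$ be a fixed point of $f$. By monotonicity, the contraction $(1-\gamma)f$ maps the box $[0,X^\circ]$ into itself. It therefore has a fixed point $X_\gamma$ in that box. The point $X_\gamma/U$ is fixed by $g$, so $X_\gamma=Ux^*$. Moreover,

$$\|X_\gamma-f(X_\gamma)\|=\gamma\|f(X_\gamma)\|\le\gamma mU.$$

Condition (2) implies $\|x-x^*\|\le\gamma$. Since $m\ge2$,

$$\|Ux-f(Ux)\|\le2\gamma U+\gamma mU\le2\gamma mU=\frac{\epsilon}{2n}.$$

Theorem 1(a) now gives (1). ∎

In what follows, $y^*\in\Gamma^E$ denotes a grid point nearest to $x^*$. It satisfies

$$\|y^*-x^*\|\le\eta/2,\qquad\|y^*-g(y^*)\|\le\eta. \tag{7}$$

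### 8.2 Convergence of the Plain Iteration

*Proof of Theorem 1(b) and (c).* Write $X^{(t)}=f^t(0)$. By monotonicity this sequence is nondecreasing and lies below every fixed point. If it is bounded, it converges, and its limit is a fixed point by continuity. This proves (b) and reduces (c) to bounding the iterates.

Every iterate has a vertex with zero outflow. Otherwise, let $t\ge1$ be the first time at which all outflows are positive. Then

$$\|X^{(t)}\|=\sum_v\big(\|X^{(t-1)}_{I_v}\|-d_v\big)=\|X^{(t-1)}\|.$$

As $X^{(t)}\ge X^{(t-1)}$, the two iterates are equal, contradicting the choice of $t$.

Now fix $t\ge1$, put $X=X^{(t)}$, and let $u_v=\|X_{O_v}\|$. Lemma 1 gives $\|f(X)-X\|\le\|f(0)\|=D$. For an edge $e=(v,v')$ of the subgraph in Definition 2,

$$pu_v-b\le X_e\le\|X_{I_{v'}}\|\le\|f(X)_{O_{v'}}\|+d_{v'}\le u_{v'}+2D.$$

Apply this along a simple path in that subgraph from $v$ to a vertex with zero outflow. It gives

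$$u_v\le(2D+b)\sum_{k=1}^{n-1}p^{-k}\le n(2D+b)p^{-n}.\qquad∎$$

*Proof of Proposition 1.* Number the vertices $1,\dots,n$ along the path. Put $d_1=-1$ and $d_n=1$, with all other demands zero. Each interior vertex sends one third of its outflow forward and two thirds back.

Suppose $X=f^t(0)$ has $\|X-f(X)\|\le1/2$. Summing the imbalances over $\{1,\dots,i\}$ and using (6) gives $X_{i,i+1}\ge X_{i+1,i}+1/2$. The proportions give $X_{i+1,i}=2X_{i+1,i+2}$ for $i\le n-2$. Hence $X_{12}\ge2^{n-3}$. Each iteration moves by at most $\|f(0)\|=1$, so $t\ge\|X\|\ge2^{n-3}$. ∎

### 8.3 Convergence of Algorithm 1

The next lemma uses Kakutani's theorem [15]: a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

**Lemma 3.** For every distribution $\mu$ on $\Gamma^E$, there is an $x\in[0,1]^E$ with $c_v(x_{I_v},x_{O_v})\le(|O_v|+1)\alpha_v$ for all $v$.

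*Proof.* The pairs that conflict with a fixed candidate form a relatively open set. Thus $c_v$ is lower semicontinuous, and

$$S_v=\{(z,o):c_v(z,o)\le\alpha_v\}$$

is compact. By the definition of $\alpha_v$, every fiber $S_v(z)=\{o:(z,o)\in S_v\}$ is nonempty.

Put $k=|O_v|$. By Carathéodory's theorem, each point of $\operatorname{conv}S_v(z)$ is a convex combination of $k+1$ points of $S_v(z)$. Consider the tuples $(z,o^0,\dots,o^k,\lambda)$ in which all $(z,o^i)\in S_v$ and $\lambda$ is a probability vector. They form a compact set. The graph of $z\mapsto\operatorname{conv}S_v(z)$ is a continuous image of this set, so it is closed.

Kakutani's theorem therefore applies on $[0,1]^E$ to

$$x\longmapsto\{x':x'_{O_v}\in\operatorname{conv}S_v(x_{I_v})\text{ for all }v\}.$$

Let $x$ be a fixed point. For each $v$, write $x_{O_v}$ as a convex combination of points $o^0,\dots,o^k\in S_v(x_{I_v})$. Condition (4) is convex in $o$. A candidate that conflicts with $(x_{I_v},x_{O_v})$ must therefore conflict with some $(x_{I_v},o^i)$. Each of these $k+1$ events has probability at most $\alpha_v$. ∎

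*Proof of Theorem 2.* The proof has four steps.

**Step 1: the candidate $y^*$ is never removed.** For any input $z$ at $v$, (7) gives

$$\|g_v(z)-y^*_{O_v}\|\le(1-\gamma)\|z-x^*_{I_v}\|+\eta/2\le(1-\gamma)\|z-y^*_{I_v}\|+\eta.$$

In particular, $K$ is never empty.

**Step 2: the eliminated fractions have a large sum.** Consider a round that does not return. Let $\beta_v$ be the $\mu$-probability of a conflict at $v$ with at least one of the two observed pairs. The choice of $z$ ensures that $\beta_v\ge\alpha_v$, whatever the value of $g(z)$.

Suppose a candidate $y$ agreed at every $v$ with both $(x_{I_v},x_{O_v})$ and $(x_{I_v},g(x)_{O_v})$. Summing (4) over $v$ would give

$$\|x-y\|\le(1-\gamma)\|x-y\|+n\eta,\qquad\|g(x)-y\|\le(1-\gamma)\|x-y\|+n\eta.$$

Both distances would then be at most $n\eta/\gamma$. By (3), $\|x-g(x)\|\le2n\eta/\gamma\le\gamma^2$, and the round would have returned.

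Every candidate therefore conflicts with one of these pairs at some vertex. A union bound and the choice of $x$ give

$$1\le\sum_v\big((|O_v|+1)\alpha_v+\beta_v\big)\le\sum_v(|O_v|+2)\beta_v. \tag{8}$$

**Step 3: the potential falls by at least one.** Let $\mu'$ be the distribution chosen in the next round. It is supported on the current set $K$, so

$$\phi(\lambda)=\Psi\big((1-\lambda)\mu+\lambda\mu'\big)$$

attains its maximum over $[0,1]$ at $\lambda=0$.

If some atom $a$ had $\mu_v(a)=0<\mu'_v(a)$, the right derivative of $\phi$ at zero would be $+\infty$. So there is no such atom, and

$$0\ge\phi'(0)=\sum_v(|O_v|+2)\sum_{a:\,\mu_v(a)>0}\big(\mu'_v(a)-\mu_v(a)\big)\ln\frac1{\mu_v(a)}.$$

Rearranging gives

$$\Psi(\mu)-\Psi(\mu')\ge\sum_v(|O_v|+2)\sum_{a:\,\mu'_v(a)>0}\mu'_v(a)\ln\frac{\mu'_v(a)}{\mu_v(a)}.$$

Whether a candidate conflicts at $v$ depends only on its coordinates in $I_v\cup O_v$. Hence the support of $\mu'_v$ has $\mu_v$-probability at most $1-\beta_v$. By Jensen's inequality, the inner sum is at least $-\ln(1-\beta_v)\ge\beta_v$. Inequality (8) now yields $\Psi(\mu)-\Psi(\mu')\ge1$.

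**Step 4: counting rounds.** The marginal $\mu_v$ has at most $M^{\deg(v)}$ atoms, and $|O_v|+2\le2\deg(v)$. Therefore

$$0\le\Psi\le2\ln M\sum_v\deg(v)^2.$$

The algorithm returns within $1+2\ln M\sum_v\deg(v)^2$ rounds, each of which uses two evaluations. Equation (3) and Lemma 2 complete the proof. ∎

### 8.4 Convergence of Algorithm 2

For a weight function $\nu\ge0$ on $\Gamma^k$, write $|\nu|$ for its total.

**Lemma 4.** Let $\theta>0$ and $|\nu|\le2^s\theta$. There is a set $B(\nu)\subseteq\Gamma^k$ of at most $s^k|\nu|/\theta$ points such that, with respect to $B(\nu)$, the $\nu$-weight visible from any $z\in[0,1]^k$ is at most $(s+1)^k\theta$.

*Proof.* Use induction on $k$. For $k=0$ the grid is a single point. Include it exactly when $|\nu|>\theta$.

For $k\ge1$, a *slab* is the set of grid points whose first coordinate lies in a given interval. Starting from the whole grid, split each slab of weight greater than $\theta$ as follows.

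- Choose a weighted median $a\in\Gamma$ of the first coordinate. The parts $y_1<a$ and $y_1>a$ each carry at most half of the slab's weight.
- Project the slab's weight onto the other $k-1$ coordinates and apply the induction hypothesis. Add the resulting points to $B(\nu)$ with first coordinate $a$.
- Continue with the two parts.

Splits occur only at depths $0,\dots,s-1$, and slabs of equal depth are disjoint. Thus $|B(\nu)|\le s\cdot s^{k-1}|\nu|/\theta$.

Fix $z$ and follow the search path of $z_1$ through the splits, stopping if $z_1$ equals a median. This path contains at most $s$ split slabs and at most one unsplit slab. The unsplit slab has weight at most $\theta$.

Every other grid point $y$ belongs to a split slab on the path whose median lies weakly between $y_1$ and $z_1$. If $y$ is visible from $z$, then its projection is visible from the projection of $z$ with respect to the set built for that slab. The total visible weight is therefore at most

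$$\theta+s(s+1)^{k-1}\theta\le(s+1)^k\theta.\qquad∎$$

**Lemma 5.** If step 2(b) does not return, then $y^*_{I_v}$ is visible from $x_{I_v}$ with respect to $Q_v$ for some $v$.

*Proof.* Otherwise, each $Q_v$ contains a point $q$ in the box spanned by $x_{I_v}$ and $y^*_{I_v}$. Since $\hat g_v(q)=g_v(q)$,

$$\|\hat g_v(x_{I_v})-g_v(y^*_{I_v})\|\le(1-\gamma)\big(\|x_{I_v}-q\|+\|q-y^*_{I_v}\|\big)=(1-\gamma)\|x_{I_v}-y^*_{I_v}\|.$$

Sum over $v$, and use $\|x-\hat g(x)\|\le\eta$ together with (7). This gives $\gamma\|x-y^*\|\le2\eta$. By (3) and $n\ge2$,

$$\|x-g(x)\|\le2\|x-y^*\|+\eta\le5\eta/\gamma\le\gamma^2.$$

So the step would have returned. ∎

*Proof of Theorem 3.* The proof again has four steps.

**Step 1: every increment at $v$ has weight at most $W_v/N$.** Fix an epoch and argue by induction on $t$. If the claim holds before round $t$, every function screened so far in this epoch has total at most $W_v=2^s\theta_v$. Lemma 4 therefore applies to each of them.

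Use the binary expansion of $t-1$ to group the earlier increments. The current $w_v$ is then a sum of at most $1+\log_2N\le s+1$ screened functions, one of which is the weight at the start of the epoch. Adding points to $Q_v$ cannot make a point visible. By Lemma 4 and (5), the weight visible in round $t$ is at most

$$(s+1)^{\Delta+1}\theta_v\le W_v/N.$$

This proves the claim. In particular, an epoch at most doubles the total weight at each vertex.

**Step 2: there are $O(L)$ epochs.** By Lemma 5, each round that does not return at least doubles $\prod_vw_v(y^*_{I_v})$. The product of the initial totals is $M^m$. After $T$ complete epochs,

$$2^{NT}\le\prod_vw_v(y^*_{I_v})\le\prod_v|w_v|\le M^m2^{nT}.$$

Since $N\ge2n$ and $m\le\Delta n$, it follows that $T\le\Delta\log_2M=O(L)$.

**Step 3: counting evaluations.** The initial screening of an epoch takes at most $s^\Delta2^s$ evaluations. Screening a sum of $2^j$ increments takes at most $s^\Delta2^s2^j/N$. These bounds are the same at every vertex, so they also bound the cost of simultaneous screening.

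Each $j\in\{0,\dots,\log_2N\}$ occurs at most $N/2^j$ times in an epoch. Including the tests in step 2(b), an epoch therefore uses at most

$$(s+2)s^\Delta2^s+N=O(n\log^{2\Delta+2}n)$$

evaluations. Combined with Step 2, this is the stated bound.

**Step 4: running time.** To perform the fit in step 2(a), form the product grid generated by $0$, $1$ and the coordinates of the points of $Q_v$. It has polynomial size because $|I_v|\le\Delta$. Seek values in $[0,1]^{O_v}$ on this grid that match $g_v$ on $Q_v$. Require the values at axis-neighbors to differ in norm by at most $1-\gamma$ times the distance between them. This is a rational linear program of polynomial size, and the restriction of $g_v$ shows that it is feasible.

Extend a solution by multilinear interpolation. Inside a cell, each partial derivative is a convex combination of difference quotients in that direction, so its norm is at most $1-\gamma$. The interpolant is therefore $(1-\gamma)$-Lipschitz in $\ell_1$. It takes values in $[0,1]^{O_v}$ and can be evaluated in polynomial time. Theorem A then implements step 2(b).

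To store the weights, cut each axis of $\Gamma^{I_v}$ at all coordinates of $Q_v$ and of the points $x_{I_v}$ found so far, keeping the cut values as singleton pieces. This gives polynomially many product cells. Every visible set is a union of cells, so the weights and increments are constant on each cell. Their values are integers of polynomial bit length.

Totals and projections are computed by summing over cells, and medians by binary search. In each recursive call of Lemma 4, at most $2^s$ slabs are split at each depth. For fixed $\Delta$, the construction of $B(\nu)$ thus takes polynomial time. Lemma 2 converts the returned point into a solution of (1). ∎
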